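\documentclass[a4paper,onecolumn]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\KC}{\mathsf{C}}
\newcommand{\pt}{\mathsf{pt}}
\newcommand{\li}{\mathsf{ln}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\rep}{\operatorname{rep}}

\title{The rate of complementary delivery\\ at a fixed bit error rate is uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In complementary delivery, an encoder observes two correlated memoryless sources and sends one codeword to two decoders, each of which holds one source and wants the other. For lossless reproduction the optimal rate is the larger of the two conditional entropies. We prove that tolerating any fixed rational bit error rate $0<D<1/2$ makes the optimal rate uncomputable. No algorithm, given the joint distribution of two $m$-bit packets with $m$ part of the input, approximates it within a constant number of bits per packet. This holds even if each packet alone is uniformly distributed. In particular, the single-letter expression stated in the literature for lossy complementary delivery can exceed the optimal rate by an arbitrarily large amount. The proof is a reduction from the undecidability of subgroup tests, due to Bowen, Chapman, Lubotzky and Vidick. We also show that the expression is exact when one decoder must recover a function of its desired source losslessly.
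\end{abstract}

\section{Introduction}

Complementary delivery is the downlink of a system in which two stations exchange correlated data through a satellite. Wyner, Wolf and Willems \cite{WWW} showed that its lossless rate is $\max\{H(X|Y),H(Y|X)\}$. Kimura, Uyematsu and Kuzuoka \cite{KUK} attained this rate universally, with the optimal error exponent, and asked for a lossy counterpart. Universal lossy codes were subsequently studied in \cite{KKU08,KKU10}.

The value of the optimal lossy rate has a less settled history. Kimura and Uyematsu \cite{KU} stated a single-letter formula for it, which is quoted as a theorem in \cite{KKU08}. Timo, Grant and Kramer \cite{TGK} treated the general problem as open. They solved the quadratic Gaussian, conditionally independent, deterministic and small-distortion Hamming cases.

This paper shows that no formula which can be evaluated by an algorithm is correct in general. No specially designed distortion measure is needed. The source letters are binary packets of unrestricted length, each uniform on its own, and fidelity is the bit error rate $D$. At $D=0$ the optimal rate is the lossless rate, and at $D\ge1/2$ it is zero. \emph{At every rational $D$ in between, it cannot be computed from the joint distribution, even within a constant number of bits per packet} (Theorem \ref{th:main}).

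Undecidability is known for networks with many nodes \cite{Li,Gauss} and for the quantum capacity \cite{Quantum}. The last result uses the same source of hardness as ours, namely subgroup tests \cite{BCLV,BCV}. For two receivers, Sun and Jafar \cite{SJ} showed that the cost of broadcasting functions is not determined by entropies, and Huang, Liu and Liu \cite{HLL} showed that Marton's region is suboptimal.

Our code permutes the letters so that what a decoder wants at one position is what it already holds at other positions. The best arrangement is a finite complex with prescribed neighborhoods, and the main work is to show that every good code yields an approximate version of such a complex. Several ideas are borrowed. Answering with the questions of other positions goes back to counterexamples to parallel repetition \cite{FV}, and covering by permutations to Ahlswede \cite{Ahl}. The converse uses the lack of common information between a point and a line \cite{CMRSV}, linearity testing \cite{BLR}, conditioning in the style of Raz \cite{Raz}, local improvement as in \cite{Has}, and the indexing gadget of \cite{RM}.

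Section \ref{sec:pre} collects the results we quote, and Section \ref{sec:prev} formulates the problem. Section \ref{sec:con} constructs the sources and the code. Section \ref{sec:th} proves the coding theorems, using one lemma whose proof occupies the Appendix. Section \ref{sec:one} treats the case of one lossless decoder, and Section \ref{sec:end} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{Basic definitions}

Logarithms are to base $2$, $H_b$ is the binary entropy function, and $[n]=\{1,\dots,n\}$. For a sequence $x$ and an index set $S$, we write $x_S$ for the restriction. The class of sequences of length $n$ and type $Q$ has $2^{nH(Q)-O(\log n)}$ elements \cite{CK}. A real function is \emph{lower semicomputable} if an algorithm, given the argument, lists rationals whose supremum is the value. Every computable function is lower semicomputable.

\subsection{Complexity and linearity}

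Let $\KC(x|y)$ denote plain conditional Kolmogorov complexity.

\begin{lemma}[\cite{SUV}]\label{lem:K}
For every $y$, fewer than $2^{a+1}$ strings $x$ have $\KC(x|y)\le a$. Up to terms logarithmic in the lengths of $x,y,z$,
\[
\KC(x,y)=\KC(x)+\KC(y|x),\qquad \KC(x,y,z)+\KC(y)\le \KC(x,y)+\KC(y,z).
\]
These relations hold, with the same error terms, conditionally on any further string.
\end{lemma}

\begin{lemma}[Linearity test \cite{BLR,BCHKS}]\label{lem:blr}
Let $\phi$ map the subsets of $[n]$ to $\{0,1\}$, and let $S,T$ be independent uniform subsets. There is $J\subset[n]$ with
\[
\Pr\{\phi(S)\ne |S\cap J|\bmod 2\}\le\Pr\{\phi(S)\oplus\phi(T)\ne\phi(S\triangle T)\}.
\]
\end{lemma}

\subsection{Subgroup tests}

A \emph{test} consists of a finite set $\Sigma$, the ball $\Omega$ of some radius $\rho\ge2$ in the free group on $\Sigma$, and a family $\mathcal A$ of subsets of $\Omega$. When the free group acts on a finite nonempty set, a point $v$ \emph{passes} if $\{\omega\in\Omega:v\cdot\omega=v\}\in\mathcal A$.

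\begin{theorem}[{\cite[Theorems 7.3 and 7.4]{BCLV}, \cite{BCV}}]\label{th:bclv}
From a Turing machine one can compute a test and a rational $\epsilon>0$ with the following properties. If the machine halts, then in some finite action every point passes. Otherwise, in every finite action at least a fraction $\epsilon$ of the points fail.
\end{theorem}

In \cite{BCLV} a test is a distribution over finitely many conditions of this kind. The form above follows by taking the conjunction of those with positive probability.

\section{Previous results}\label{sec:prev}

Let $(X,Y)$ be a memoryless source on $\mathcal X\times\mathcal Y$, with finite-valued distortion measures $\Delta_X$ on $\mathcal X\times\hat{\mathcal X}$ and $\Delta_Y$ on $\mathcal Y\times\hat{\mathcal Y}$. All alphabets are finite.

\begin{definition}[Lossy complementary delivery]
A code consists of an encoder $\mathcal X^n\times\mathcal Y^n\to[M_n]$ and decoders $[M_n]\times\mathcal Y^n\to\hat{\mathcal X}^n$ and $[M_n]\times\mathcal X^n\to\hat{\mathcal Y}^n$. The rate $R(X,Y|D_X,D_Y)$ is the infimum of $\limsup\frac1n\log M_n$ over sequences of codes whose expected distortions per letter have upper limits at most $D_X$ and $D_Y$.
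\end{definition}

\begin{definition}[Packet source]
A \emph{packet source} is a distribution with rational probabilities on $\{0,1\}^m\times\{0,1\}^m$, for some $m$, whose two marginals are uniform. Both distortion measures are the fraction of wrong bits. We write $R(X,Y|D)$ for $R(X,Y|D,D)$.
\end{definition}

Define
\begin{equation}\label{eq:ku}
R^{(1)}(X,Y|D_X,D_Y)=\min\max\{I(X;U|Y),\,I(Y;U|X)\}.
\end{equation}
The minimum is over all $P_{U|XY}$ for which some functions $\hat X(U,Y)$ and $\hat Y(U,X)$ meet the distortion constraints. By the support lemma \cite{CK}, $|\mathcal X||\mathcal Y|+3$ values of $U$ suffice. For rational data the feasible set is a finite union of rational polytopes, so $R^{(1)}$ is computable.

\begin{theorem}[{\cite[Section 5.2]{KU}}]\label{th:ku}
$R(X,Y|D_X,D_Y)\le R^{(1)}(X,Y|D_X,D_Y)$.
\end{theorem}

Equality is asserted in \cite[Theorem 1]{KU}. The converse given there takes $U_t=(M,X_{<t},Y_{<t})$, where $M$ is the codeword, and replaces $Y_{>t}$ in the decoder by a function of $(U_t,Y_t)$. This step can increase the distortion, because $X_t$ need not be independent of $Y_{>t}$ given $(U_t,Y_t)$. Corollary \ref{cor:ku} below shows that the gap cannot be closed.

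\section{Source and code construction}\label{sec:con}

Fix a Turing machine with its test and $\epsilon$, a rational $D\in(0,1/2)$, and an integer $G\ge1$. The sources below are computed from these data.

\subsection{Tiles}

Let $\chi=(2|\Sigma|+3)^{2\rho}$. A \emph{pattern} is a map $\beta:\Omega\to[\chi]$ such that $\{\omega:\beta(\omega)=\beta(1)\}\in\mathcal A$. Its \emph{name} is $\beta(1)$. Let $r$ be the number of patterns.

A \emph{tile} $\theta$ consists of a pattern $\beta$, its \emph{root}, and a family of three-element sets of patterns containing $\beta$. Its \emph{cells} are these triples and their two-element subsets containing $\beta$. Its \emph{slots} are the patterns other than $\beta$ that occur in cells. We require:
\begin{itemize}
\item[(T1)] The root and the slots have distinct names.
\item[(T2)] For each $\omega\in\Omega$, one of them, denoted $\beta^\omega$, has the name $\beta(\omega)$. If $\sigma\in\Sigma\cup\Sigma^{-1}$ and $\omega,\omega\sigma\in\Omega$, then $\beta^\omega(\sigma)=\beta(\omega\sigma)$, and the set $\{\beta,\beta^\omega,\beta^{\omega\sigma}\}$ is a cell or equals $\{\beta\}$.
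\end{itemize}
Let $\Theta$ be the finite set of tiles.

\begin{lemma}\label{lem:complex}
If the machine halts, there are a finite nonempty set $\mathcal N$ and, for each $v\in\mathcal N$, a tile $\theta_v$ and an injection $\beta\mapsto v[\beta]$ from its root and slots into $\mathcal N$, as follows. The root is sent to $v$. If $e$ is a cell of $\theta_v$ and $u\in v[e]$, then $e$ is a cell of $\theta_u$ and $u[\beta]=v[\beta]$ for all $\beta\in e$.
\end{lemma}

\begin{proof}
Take three copies of an action in which every point passes. Join each $v$ to the points $v\cdot\sigma^{\pm1}$ and to its two other copies. The degrees are at most $2|\Sigma|+2$, so we can assign names in $[\chi]$ that differ for distinct points within distance $2\rho$. Let $\beta_v(\omega)$ be the name of $v\cdot\omega$. This is a pattern because $v$ passes.

Give $\theta_v$ the root $\beta_v$ and the triples $\{\beta_v,\beta_u,\beta_{u'}\}$ for distinct $v,u,u'$ pairwise within distance $\rho$. Since $\rho\ge2$ and each component has at least three points, every $u\ne v$ within distance $\rho$ occurs. Put $v[\beta_u]=u$. Then (T1) holds, (T2) holds with $\beta^\omega=\beta_{v\cdot\omega}$, and the last claim holds because cells are defined symmetrically in their points.
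\end{proof}

If $\Theta$ is empty, the machine does not halt and we output no sources. Otherwise, give all pairs and triples $e$ of patterns weights $w(e)$ that are distinct powers of two. Let each pair weigh at least $2W_3+4$, where $W_3$ is the total weight of all triples. Let $W$ be the total of all weights. For a tile $\theta$ with $r(\theta)$ slots, put
\[
w(\theta)=\sum_{e}w(e),\qquad b(\theta)=\sum_e\frac{w(e)}{|e|},
\]
with sums over its cells.

\subsection{An auxiliary source}

Let $k$ be a positive integer, $q$ a power of two, and $P=\mathbb F_q^2$. A \emph{flag} is an element of
\[
\Gamma=\{(p,\ell)\in P\times P:\ p_2+\ell_2=p_1\ell_1\}.
\]
We call $p$ a point and $\ell$ a line. Each point is on $q$ lines, two distinct points share at most one line, and the roles of points and lines are symmetric. A \emph{threshold set} is a set $\{(p,\ell)\in\Gamma:a(p)>a'(\ell)\}$ with $a,a':P\to[2q^2]$.

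Each pair or triple $e$ of patterns gets a hash function $h_e:(P\times P)^e\to\{0,1\}^{kw(e)}$.

\begin{lemma}\label{lem:hash}
For every $k$ and all large $q$, the hash functions can be chosen as follows. Take any tile, any set $E$ of its cells, of total weight $w$, and any threshold set $T$. Place $(p,\ell)$ at the root. At each slot place a point depending only on $p$ and a line depending only on $\ell$. Prescribe for each $e\in E$ a value $\eta_e(p)\oplus\eta'_e(\ell)$. Then at most $2^{-kw}|T|+q^{2.6}$ flags $(p,\ell)\in T$ give all the prescribed hash values.
\end{lemma}

\begin{proof}
Choose the hash functions independently and uniformly. Different flags give independent events of probability $2^{-kw}$. By Hoeffding's inequality the bound fails with probability at most $e^{-2q^{2.2}}$, and there are only $2^{O(q^2\log q)}$ cases.
\end{proof}

Such functions can be found by exhaustive search. Given a distribution $\lambda$ on $\Theta$, a letter $Z$ of the auxiliary source consists of a tile $\theta\sim\lambda$ with independent uniform flags at its root and slots. Let $(p,\ell)$ be the root flag and $\eta$ the list of hash values of its cells. Put
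\[
V=(\theta,\eta,p),\qquad V'=(\theta,\eta,\ell).
\]
Let $A$ list the points at the slots and $A'$ the lines at the slots, each padded with zeros to $s=2r\log q$ bits. One decoder will hold $V$ and want $A$, and the other will hold $V'$ and want $A'$, as in the model of \cite{SJ}. Define
\[
R_0(\theta)=3r(\theta)\log q-kw(\theta)+kb(\theta),\qquad
R_0(\lambda)=\sum_\theta\lambda(\theta)R_0(\theta)\le 2s .
\]

\begin{lemma}[Guessing bound]\label{lem:guess}
One can compute $k$, $q\ge2^{3kW}$ and hash functions as in Lemma \ref{lem:hash} with the following property. If the machine does not halt, then for all large $n$, all $\theta_1,\dots,\theta_n$ and all functions $\psi,\psi'$,
\[
\Pr\{\psi(V^n)=A^n,\ \psi'(V'^n)=A'^n\mid\theta_1,\dots,\theta_n\}\le 2^{-\sum_tR_0(\theta_t)-(G+6)n}.
\]
\end{lemma}

\begin{proof}
See the Appendix.
\end{proof}

Fix these parameters, and let $\mathcal Z$ be the alphabet of $Z$. Choose a rational $\delta\in(0,1/2)$ with
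\[
H_b(\delta)+2\delta\log|\mathcal Z|\le1,\qquad \delta\max_{\theta,\theta'}|R_0(\theta)-R_0(\theta')|\le1 .
\]
Let $\Lambda$ be a finite set of distributions on $\Theta$ with dyadic probabilities such that every distribution is at total variation distance less than $\delta$ from one of them.

\subsection{The packet sources}

Let $\lambda\in\Lambda$. Since all probabilities are dyadic, $V$ and $V'$ can be written as functions of uniform strings $\tilde V,\tilde V'\in\{0,1\}^j$, for some $j$. We draw these strings independently among the preimages of $V$ and $V'$.

Put $R_1=2s+G+3$. Choose a rational $\gamma\in(0,1/2)$ with $2H_b(\gamma)+2\gamma s\le1$. Next choose a power of two $J\ge16$ with
\begin{equation}\label{eq:J}
\Bigl(1+\frac1J\Bigr)D\le\frac12,\quad \frac\gamma2\log J\ge2s+R_1+3,\quad
J^{-1/4}+\frac{R_1+1}{\log(\sqrt J/2)}\le\frac{\gamma}{10s},
\end{equation}
and then an integer $K\ge J^4$ with
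\begin{equation}\label{eq:K}
\tfrac12(j+\log J)+1+\sqrt{JsKR_1}\le\gamma K/20 .
\end{equation}

Let $B$ and $B'$ be tables of $J$ entries, each entry consisting of $s$ rows of $K$ bits. Let $i,i'\in[J]$, and let $O$ be a binary string. These five objects are uniform and independent of each other and of everything above. Let $\rep(A)$ be the entry whose rows repeat the bits of $A$. Define
\begin{align*}
X_\lambda&=(\tilde V,\ i,\ B_i\oplus\rep(A),\ B',\ O),\\
Y_\lambda&=(\tilde V',\ i',\ B'_{i'}\oplus\rep(A'),\ B,\ O).
\end{align*}
Each of these packets is uniform. Put $m_0=j+\log J+JsK$, and choose the length of $O$ so that the packet length is $m=\lceil m_0/2D\rceil$. The first condition in \eqref{eq:J} makes this possible. Then
\begin{equation}\label{eq:m}
m_0/2\le mD\le m_0/2+1 .
\end{equation}

\subsection{The code}\label{sec:code}

Suppose that the machine halts, and take the structure of Lemma \ref{lem:complex}, with $N=|\mathcal N|$. Let $\lambda^*$ be the empirical distribution of its tiles and $Q$ the law of $Z$ under $\lambda^*$.

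A \emph{block} $(Z_v)_{v\in\mathcal N}$ is obtained by choosing a flag $z_v$ for each $v$ and placing $z_{v[\beta]}$ at the pattern $\beta$ of $\theta_v$. There are $q^{3N}$ blocks, and a random letter of a random block has law $Q$. Let $n$ be a multiple of $Nq^{3N}$; for other lengths the few remaining letters are sent uncoded. Let $\mathcal C\subset\mathcal Z^n$ consist of the concatenations in which all blocks occur equally often. It lies in the type class $T$ of $Q$.

Write $\mathcal C_V$ and $T_V$ for the images under the letterwise map $Z\mapsto V$, and similarly for $V'$. On $\mathcal C$, the sequence $A^n$ can be read from $V^n$, because each slot repeats the root flag of a known position. Likewise $A'^n$ can be read from $V'^n$.

\medskip\noindent[Encoding]
\begin{enumerate}
\item Fix permutations $\Pi_1,\dots,\Pi_{N_1}$ of the $n$ positions and maps $u_1,\dots,u_{n^2}:[N_1]\to[4N_2]$ with three properties. Each $\bz\in T$ has an index $a(\bz)$ with $\Pi_{a(\bz)}\bz\in\mathcal C$. Its two lists $\{a:\Pi_aV^n\in\mathcal C_V\}$ and $\{a:\Pi_aV'^n\in\mathcal C_{V'}\}$ have at most $N_2$ elements each. Some $u_c$ distinguishes $a(\bz)$ from all other members of both lists.
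\item Change at most $\delta n$ letters of $Z^n$ to obtain $\bz\in T$, and send their positions with the old and new letters. If this is impossible, declare an error.
\item Send $c$ and $u_c(a(\bz))$.
\end{enumerate}

\noindent[Decoding]
\begin{enumerate}
\item Apply the announced changes to the side information, form the list, and find $a(\bz)$ in it.
\item Permute, read off the wanted sequence, and undo the permutation and the changes.
\end{enumerate}

\begin{lemma}\label{lem:code}
The objects in Step 1 exist with $\log N_2\le n(R_0(\lambda^*)+1)+o(n)$.
\end{lemma}

\begin{proof}
Take $N_1=\lceil n^2|T|/|\mathcal C|\rceil$ uniform permutations. A given $\bz$ has no index with probability at most $e^{-n^2}$. The size of its first list is binomial with mean $N_1|\mathcal C_V|/|T_V|\ge n^2$, and exceeds twice the mean with probability at most $e^{-n^2/3}$. The same holds for the second list. Let $N_2$ be twice the larger mean, rounded up. A uniform map $u_c$ distinguishes $a(\bz)$ with probability at least $1/2$. Union bounds over $T$ give existence for large $n$.

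We have $\log|\mathcal C|=3n\log q-o(n)$. Within a block, each hash value of a cell $e$ is shared by $|e|$ letters, so
\[
\log|\mathcal C_V|\le n\Bigl(2\log q+k\sum_\theta\lambda^*(\theta)b(\theta)\Bigr).
\]
Given the tile and the slot flags, Lemma \ref{lem:hash} with the threshold set $\Gamma$ shows that $\eta$ can be guessed from $p$ with probability at most $2^{-kw(\theta)}+q^{-0.4}\le2^{1-kw(\theta)}$. Hence, under $Q$,
\[
H(Z|V)\le\sum_\theta\lambda^*(\theta)\bigl((3r(\theta)+1)\log q-kw(\theta)\bigr)+1 .
\]
Since $\log(|T|/|T_V|)=nH(Z|V)+o(n)$, the first mean obeys the stated bound. The second is symmetric.
\end{proof}

\section{Coding theorems}\label{sec:th}

We begin with the direct theorem.

\begin{theorem}\label{th:direct}
If the machine halts, then $R(X_\lambda,Y_\lambda|D)\le R_0(\lambda)+3$ for some $\lambda\in\Lambda$.
\end{theorem}

\begin{proof}
Take $\lambda$ at distance less than $\delta$ from $\lambda^*$. The two packets together determine $Z$, so the encoder can use the code of Section \ref{sec:code}. Step 2 succeeds with probability tending to one and costs at most $n+o(n)$ bits. By Lemma \ref{lem:code} the total rate is at most $R_0(\lambda^*)+2\le R_0(\lambda)+3$.

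The decoder holding $X_\lambda$ learns $A$, and so reproduces $B_i$ and $O$ exactly. It outputs zeros for the other $m_0$ bits of $Y_\lambda$, each of which is uniform. By \eqref{eq:m} its bit error rate is at most $D+o(1)$. The other decoder is symmetric.
\end{proof}

The converse applies to all codes.

\begin{theorem}\label{th:converse}
If the machine does not halt, then $R(X_\lambda,Y_\lambda|D)\ge R_0(\lambda)+3+G$ for every $\lambda\in\Lambda$.
\end{theorem}

\begin{proof}
Omit the subscript $\lambda$. Consider codes with bit error rates at most $D+o(1)$, and let $M$ be the codeword. Since $R_0(\lambda)+3+G\le R_1$, we may assume $M_n\le2^{nR_1}$.

\emph{Step 1: the decoder holding $X^n$ learns most of $A^n$.}
Given $X^n$, the $n(J-1)sK$ bits in the entries of $B$ other than $B_i$ are independent and uniform. If $e$ ranges over their error probabilities, Fano's inequality gives
\[
\sum2(\tfrac12-e)^2\le\sum(1-H_b(e))\le nR_1 .
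\]
By the Cauchy--Schwarz inequality, these bits contribute at least $(J-1)sK/2-\sqrt{JsKR_1}$ expected errors per packet.

Next fix a time $t$ and a row of $B'_{i'}\oplus\rep(A')$. Write bits as signs. Let $y$ be the decoder's estimate of this row, $v_a$ the corresponding row of $B'_a$, and $\zeta_a=|\langle y,v_a\rangle|/K$. The row contributes at least $K(1-\zeta_{i'})/2$ errors. Bounding the largest eigenvalue of the Gram matrix of the $v_a$ gives
\[
E\sum_a\zeta_a^2\le1+\frac1K\sum_{a\ne a'}E|\langle v_a,v_{a'}\rangle|\le1+\frac{J^2}{\sqrt K}\le2 .
\]
If $i'_t$ were independent of $(M,X^n)$, the event $\zeta_{i'}>J^{-1/4}$ would therefore have probability at most $2/\sqrt J$. By data processing for divergence, its true probability is at most
\[
\frac{I(i'_t;M,X^n)+1}{\log(\sqrt J/2)} .
\]
The indices $i'_t$ are independent of each other and of $X^n$, so these mutual informations sum to at most $nR_1$. By \eqref{eq:J}, the time average of $E\zeta_{i'}$ is at most $\gamma/10s$. The $s$ rows thus contribute at least $sK/2-\gamma K/20$ expected errors per packet.

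By \eqref{eq:K} and \eqref{eq:m}, at most $\gamma K/10+o(1)$ expected errors per packet remain for $B_i$. Add the estimate of $B_i$ to the known $B_i\oplus\rep(A)$ and take a majority in each row. A wrong bit requires at least $K/2$ errors, so this estimate of $A^n$ has at most $(\gamma/5+o(1))n$ wrong letters in expectation. The same holds for the other decoder and $A'^n$.

\emph{Step 2: removing the codeword.}
Let $\mathcal T$ be the event $\sum_tR_0(\theta_t)\ge n(R_0(\lambda)-1)$, whose probability tends to one. By Markov's inequality, for large $n$ there is probability at least $1/2$ that $\mathcal T$ holds and each estimate has at most $\gamma n$ wrong letters. There are at most $2^{2n(H_b(\gamma)+\gamma s)}\le2^n$ ways to correct such errors. Fixing the best codeword and correction, we obtain functions $\psi,\psi'$ with
\begin{equation}\label{eq:low}
\Pr\{\psi(X^n)=A^n,\ \psi'(Y^n)=A'^n,\ \mathcal T\}\ge2^{-n-1}/M_n .
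\end{equation}

\emph{Step 3: removing the tables.}
Describe each row of $B$ and $B'$ by its first bit and by the sums of that bit with the others. These sums and $O$ are independent of all remaining variables. Fix them at all times so that \eqref{eq:low} still holds. Let $c,c'$ be the tables of first bits, and put $\alpha=c_i\oplus A$ and $\alpha'=c'_{i'}\oplus A'$. Now $X$ is a function of $(\tilde V,i,\alpha,c')$ and $Y$ is a function of $(\tilde V',i',\alpha',c)$.

Condition on $(\tilde V,\tilde V',A,A')^n$. With respect to the uniform law, the variables $(i,\alpha,c')^n$ and $(i',\alpha',c)^n$ then have joint density
\[
\sum_{\xi\in(\{0,1\}^{2s})^n}\ \prod_t(-1)^{\xi_t\cdot(\alpha\oplus c_i\oplus A,\ \alpha'\oplus c'_{i'}\oplus A')_t}.
\]
The events $\psi=A^n$ and $\psi'=A'^n$ depend on the first and second group of variables, respectively. Integrate one term over their intersection. The result is at most the product of their uniform probabilities.

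It is also at most $J^{-u/2}$ if $\xi$ has $u$ nonzero letters. Indeed, for $x\ne0$ the matrix $((-1)^{x\cdot c_i})_{i,c}$ has $J$ orthogonal rows. Its norm with respect to the uniform measures is thus $J^{-1/2}$, and norms multiply under tensor products.

At most $2^n$ terms have $u\le\gamma n$, and for them we use the first bound. The average over $\mathcal T$ of the product of uniform probabilities is the success probability of two guessers who see only $V^n$ and $V'^n$ and have private randomness. Lemma \ref{lem:guess} applies to them. Hence
\[
2^{-n-1}/M_n\le2^n\,2^{-n(R_0(\lambda)+G+5)}+2^{2sn}J^{-\gamma n/2}.
\]
By \eqref{eq:J} the last term is at most half of the left side. Therefore $M_n\ge\frac14 2^{n(R_0(\lambda)+G+3)}$.
\end{proof}

Combining the two theorems gives our main result.

\begin{theorem}\label{th:main}
Fix a rational $D\in(0,1/2)$. Let $R^*$ be any lower semicomputable function on packet sources of all lengths. Then
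\[
\sup_{(X,Y)}\bigl|R(X,Y|D)-R^*(X,Y)\bigr|=\infty .
\]
In particular, no algorithm computes $R(X,Y|D)$ within a constant number of bits per packet.
\end{theorem}

\begin{proof}
Suppose the supremum is at most an integer $a$. Given a machine, carry out the construction with $G=2a+1$. By Theorems \ref{th:direct} and \ref{th:converse}, the machine fails to halt if and only if $R^*(X_\lambda,Y_\lambda)>R_0(\lambda)+3+a$ for every $\lambda\in\Lambda$. When this finite set of inequalities holds, it is eventually confirmed by the algorithm for $R^*$. Running the machine in parallel would decide the halting problem.
\end{proof}

\begin{corollary}\label{cor:ku}
Fix a rational $D\in(0,1/2)$, and let $n$ be any computable positive integer function of the packet source. Each of the following exceeds $R(X,Y|D)$ by an amount that is unbounded over packet sources:
\begin{enumerate}
\item the expression \eqref{eq:ku} at $D_X=D_Y=D$;
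\item the same expression applied to blocks of $n$ letters and divided by $n$;
\item the least rate of a code with block length at most $n$ and both bit error rates at most $D$.
\end{enumerate}
\end{corollary}

\begin{proof}
Each quantity is computable and is an upper bound on $R(X,Y|D)$.
\end{proof}

\section{One lossless decoder}\label{sec:one}

The obstruction disappears when one decoder's demand is deterministic. The other distortion measure may be arbitrary; compare the deterministic case in \cite{TGK}.

\begin{theorem}
Suppose that $\Delta_X(x,\hat x)=1\{\hat x\ne\phi(x)\}$ for some function $\phi$. Then for every source, every $\Delta_Y$ and every attainable $D_Y$,
\[
R(X,Y|0,D_Y)=R^{(1)}(X,Y|0,D_Y).
\]
\end{theorem}

\begin{proof}
By Theorem \ref{th:ku} only the converse is needed. Let $M$ be the codeword, and put $Y'=(Y,\phi(X))$ and $W_t=(M,X_{<t},Y'_{>t})$. The chain rule and Fano's inequality give
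\begin{align}
\log M_n&\ge\sum_tI(Y'_t;W_t,X_{>t}|X_t),\label{eq:a}\\
\log M_n+o(n)&\ge nH(\phi(X)|Y)+\sum_tI(X_t;W_t,Y'_{<t}|Y'_t).\label{eq:b}
\end{align}
We also have the Csisz\'ar-type identity
\begin{equation}\label{eq:c}
\sum_tI(Y'_t;X_{>t}|X_t,W_t)=\sum_tI(X_t;Y'_{<t}|Y'_t,W_t),
\end{equation}
since both sides equal $\sum_{t<u}I(Y'_t;X_u|M,X_{<u},Y'_{>t})$.

By the functional representation lemma \cite{EK}, there is a finite-valued $S_t$, independent of $(X_t,W_t)$, such that $X_{>t}$ is a function of $(S_t,X_t,W_t)$. It can be taken independent of $Y_t$ given $(X_t,W_t,X_{>t})$. Put $U_t=(W_t,S_t,\phi(X_t))$. Then $(U_t,X_t)$ determines $\hat Y_t$, and $I(Y_t;U_t|X_t)$ equals the summand in \eqref{eq:a}. Moreover,
\[
I(X_t;S_t|Y'_t,W_t)\le I(X_t,Y'_t;S_t|W_t)=I(Y'_t;X_{>t}|X_t,W_t).
\]
Together with \eqref{eq:b} and \eqref{eq:c}, this gives $\sum_tI(X_t;U_t|Y_t)\le\log M_n+o(n)$. Take $U=(t,U_t)$ with $t$ uniform, reduce its alphabet by the support lemma, and pass to a convergent subsequence.
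\end{proof}

\section{Concluding remarks}\label{sec:end}

Lossless complementary delivery has an elementary optimal rate, but at every rational bit error rate strictly between $0$ and $1/2$ the optimal rate is uncomputable. The block length needed to approach it has no computable bound, even for codes designed for the source.

Our packet length grows with the Turing machine, and the error of approximation is measured per packet rather than per bit. We do not know whether uncomputability persists for a fixed alphabet, or when distortion counts wrong packets instead of wrong bits.

\appendix
\section{Proof of Lemma \ref{lem:guess}}

Fix tiles $\theta_1,\dots,\theta_n$. Let $I$ be the set of all their slots, written $(t,\beta)$, so that $|I|\le rn$. Fix values $\eta_{t,e}$ for all cells and maps $f,g:P^n\to P^I$. Let $\nu$ be the uniform distribution of $(\bp,\bl)$ on $\Gamma^n$.

Place $(p_t,\ell_t)$ at the root of tile $t$ and $(f_i(\bp),g_i(\bl))$ at slot $i$. The \emph{equation} of a cell $e$ of tile $t$ says that its hash value is $\eta_{t,e}$. Let $\mathcal H_0\subset\Gamma^n$ be the set where every slot receives a flag, and $\mathcal H\subset\mathcal H_0$ the set where all equations also hold. We shall bound $\nu(\mathcal H)$.

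All complexities are conditional on $(q,n,I,f,g)$. ``Large $q$'' means beyond a computable bound. ``Large $n$'' may depend on $q$, but not on the tiles, the values $\eta_{t,e}$, or $f,g$.

\subsection{Slots point to positions}

A \emph{pointer map} is a map $\pi:I\to[n]\cup\{\pt,\li\}$. The next lemma says that, apart from a small amount of information, each slot has a fixed point, has a fixed line, or depends on a single position.

\begin{lemma}\label{lem:rigid}
Let $c_1,\kappa>0$ be rational, $q$ large and $n$ large. Outside a set of $\nu$-measure at most $2^{-c_1n}$, every $(\bp,\bl)\in\mathcal H_0$ has a pointer map such that, for all $S\subset[n]$,
\begin{align*}
\KC(f_F(\bp)|\bp_S,S,F)&\le\kappa n\log q\quad\text{for all }F\subset\pi^{-1}(S\cup\{\pt\}),\\
\KC(g_F(\bl)|\bl_S,S,F)&\le\kappa n\log q\quad\text{for all }F\subset\pi^{-1}(S\cup\{\li\}).
\end{align*}
\end{lemma}

\begin{proof}
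In this proof, constants in $O(n)$ are computable from $c_1$ and $r$ and do not depend on $q$. For large $n$ they absorb the errors in Lemma \ref{lem:K} and the descriptions of subsets of $[n]$ and $I$.

\emph{Step 1: discarding pairs.}
Discard the pairs with $\KC(\bp,\bl)<3n\log q-(c_1+2)n$.

For $S\subset[n]$, the pairs in $\Gamma^n$ with given $(\bp_S,\bl_{S^c})$ form a product set, of size $q^{n-|S|}\times q^{|S|}$. Call $(\bp',\bl')$ in this set a \emph{partner} of $(\bp,\bl)\in\mathcal H_0$ if $(\bp',\bl)$, $(\bp,\bl')$ and $(\bp',\bl')$ all lie in $\mathcal H_0$. Put $\epsilon_0=2^{-(c_1+2)n}$, and discard the pairs whose partners form less than a fraction $\epsilon_0^3$ of the product set.

By Cauchy--Schwarz, a bipartite graph of density $d$ has closed four-walks of density at least $d^4$. Applied to the pairs just discarded, this shows that their density is at most $\epsilon_0$. Over all $S$, we have discarded measure at most $2^{-c_1n}$.

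Fix a remaining pair. For every $S$ it satisfies
\begin{equation}\label{eq:full}
\KC(\bp_S)=2|S|\log q+O(n),
\end{equation}
since $(\bp,\bl)$ is determined by $\bp_S$ and $(3n-2|S|)\log q+O(n)$ further bits. The same holds for $\bl$.

\emph{Step 2: splitting the slots.}
We claim that for every $S$ there is $\Phi(S)\subset I$ with
\begin{equation}\label{eq:split}
\KC(f_{\Phi(S)}(\bp)|\bp_S)=O(n),\qquad \KC(g_{I\setminus\Phi(S)}(\bl)|\bl_{S^c})=O(n).
\end{equation}
Two distinct points share at most one line. So for every partner and every slot $i$, either $f_i(\bp')=f_i(\bp)$ or $g_i(\bl')=g_i(\bl)$. Let $F=\Phi(S)$ be the most frequent value of $\{i:f_i(\bp')=f_i(\bp)\}$ among partners.

Put $j=n-|S|$. At least $q^j2^{-O(n)}$ sequences $\bp'$ occur with this $F$, so one of them has $\KC(\bp'|\bp,\bl)\ge j\log q-O(n)$. Suppose it agrees with $\bp$ at $j_0$ positions outside $S$. Each other $p'_t$ outside $S$ lies on $\ell_t$, so $j_0\log q=O(n)$. Where $p_t\ne p'_t$, these two points determine $\ell_t$. Hence $\KC(\bl|\bp,\bp')\le|S|\log q+O(n)$, and
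\[
\KC(\bp,\bp')\ge(3n+j-|S|)\log q-O(n)=(4n-2|S|)\log q-O(n).
\]
On the other hand, each of $\bp,\bp'$ determines $(\bp_S,f_F(\bp))$, given $S$ and $F$. Therefore
\[
\KC(\bp,\bp')\le4n\log q-\KC(\bp_S,f_F(\bp))+O(n).
\]
With \eqref{eq:full} this proves the first half of \eqref{eq:split}. The second half is symmetric.

For any string $x$ of length $O(n\log q)$, Lemma \ref{lem:K} and \eqref{eq:full} give
\begin{equation}\label{eq:meet}
\KC(x|\bp_{S\cap T})\le\KC(x|\bp_S)+\KC(x|\bp_T)+O(n),
\end{equation}
and similarly for $\bl$. To see this, apply the second relation of Lemma \ref{lem:K} with middle string $(x,\bp_{S\cap T})$.

\emph{Step 3: removing fixed slots.}
Put $\mu=\kappa/1000$, and start with $I'=I$. Repeat the following operations while one of them applies.
\begin{itemize}
\item If $S_1\cap S_2\cap S_3=\emptyset$ and $\Phi(S_1)\cap\Phi(S_2)\cap\Phi(S_3)$ has more than $\mu n$ slots in $I'$, move them to a set $I_\pt$.
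\item If more than $\mu n$ slots of $I'$ lie outside $\Phi(S)\cup\Phi(S^c)$ for some $S$, move them to a set $I_\li$.
\end{itemize}
There are at most $r/\mu$ operations. By \eqref{eq:split} and \eqref{eq:meet}, both $f_{I_\pt}(\bp)$ and $g_{I_\li}(\bl)$ have complexity $O(n/\mu)$. From now on, replace $\Phi(S)$ by its intersection with the final $I'$.

\emph{Step 4: linearity.}
Take any $S,T$ and the three sets $S,T,S\triangle T$. Outside $3\mu n$ exceptions, a slot of $I'$ lies in $\Phi$ of each set or in $\Phi$ of its complement. Suppose such a slot lies in an odd number of $\Phi(S),\Phi(T),\Phi(S\triangle T)$. Complement those of the three sets for which it does not. The resulting sets have empty intersection, and the slot lies in $\Phi$ of all three. There are four odd cases, so
\[
|\Phi(S)\triangle\Phi(T)\triangle\Phi(S\triangle T)|\le7\mu n .
\]

Apply Lemma \ref{lem:blr} to each slot. We obtain sets $J_i\subset[n]$ such that $\Psi(S)=\{i\in I':|S\cap J_i|\text{ is odd}\}$ satisfies $E|\Phi(T)\triangle\Psi(T)|\le7\mu n$ for uniform $T$. Writing $S=T\triangle(S\triangle T)$ gives $|\Phi(S)\triangle\Psi(S)|\le21\mu n$ for every $S$.

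By Step 3, $|I'\setminus\Phi([n])|\le2\mu n$, so at most $23\mu n$ of the $J_i$ are empty. Now let $S,T$ be two classes of a uniform random three-coloring of $[n]$. If $|J_i|=j\ge2$, then $i\in\Psi(S)\cap\Psi(T)$ with probability
\[
\tfrac14\bigl(1-2\cdot3^{-j}+(-3)^{-j}\bigr)\ge\tfrac29 .
\]
This intersection has at most $43\mu n$ elements, so at most $194\mu n$ of the $J_i$ have two or more elements.

Set $\pi=\pt$ on $I_\pt$ and $\pi=\li$ on $I_\li$. On $I'$, let $\pi(i)$ be the element of $J_i$ if it is a singleton, and any position otherwise. Then $|\pi^{-1}(S)\triangle\Phi(S)|\le238\mu n$ for all $S$. By \eqref{eq:split}, applied to $S$ and to $S^c$, both complexities in the lemma are at most $O(n/\mu)+476\mu n\log q$. For large $q$ this is at most $\kappa n\log q$.
\end{proof}

\subsection{The cost of the equations}

A \emph{plan} with $L$ levels consists of a map $\tau:[n]\to[L]$ and, for each $t$, two disjoint sets $E_t^\pt,E_t^\li$ of cells of tile $t$. Their members are called \emph{selected}. The \emph{value} of the plan is the total weight of the selected cells. There are at most $(L3^{r^2})^n$ plans.

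A set $S\subset[n]$ is a \emph{prefix} if $t'\in S$ and $\tau(t)<\tau(t')$ imply $t\in S$. Let $F^\pt(S)$ be the set of slots in the cells of $E_t^\pt$ for $t\in S$, and define $F^\li(S)$ similarly. We say that $\bp$ \emph{obeys} the plan if
\[
\KC(f_{F^\pt(S)}(\bp)|\bp_S,S,F^\pt(S))\le\kappa n\log q
\]
for every prefix $S$. For $\bl$ the definition uses $g$ and $F^\li$.

\begin{lemma}\label{lem:cost}
Let $\kappa=2^{-kW}/(120LkW)$, let $q$ be large, and choose the hash functions as in Lemma \ref{lem:hash}. For a plan of value $v$, the pairs of $\mathcal H$ in which both sequences obey the plan have $\nu$-measure at most $2^{-kv+2n}$.
\end{lemma}

\begin{proof}
\emph{Step 1: one position.}
Let $\mu$ be a distribution on $\Gamma$ proportional to $\alpha(p)\alpha'(\ell)$. Put $d_1=\log q-H(p|\ell)$, $d_2=\log q-H(\ell|p)$ and $d=d_1+d_2$. Let $\mathcal F$ be a set of flags defined by equations of total weight $w$, as in Lemma \ref{lem:hash}. We claim that
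\begin{equation}\label{eq:one}
\mu(\mathcal F)\le2^{-kw}+q^{-0.2}+10(d+1)/\log q .
\end{equation}

Let $p'$ be a conditionally independent copy of $p$ given $\ell$. Fano's inequality gives $H(\ell|p,p')\le\Pr\{p=p'\}\log q\le d_1+1$. Hence
\[
2H(p)\ge H(p,p')\ge H(p)+H(\ell|p)+H(p|\ell)-d_1-1,
\]
and so $H(p,\ell)\ge3\log q-2d-1$. Fewer than $q^{2.8}$ flags have probability above $q^{-2.8}$. This entropy bound shows that their total probability is at most $10(d+1)/\log q$.

Each set $\{\mu>x\}$ is a threshold set. By Lemma \ref{lem:hash}, the other flags of $\mathcal F$ have total probability at most
\[
\int_0^{q^{-2.8}}|\mathcal F\cap\{\mu>x\}|\,dx\le2^{-kw}+q^{-0.2}.
\]
This proves \eqref{eq:one}.

\emph{Step 2: extending a prefix.}
For a prefix $S$, let $\mathcal E_S\subset\Gamma^n$ be the set where both sequences obey the plan and the selected equations of all $t\in S$ hold. Let $S_1$ be the set of positions outside $S$ at the lowest level not contained in $S$. Suppose that $\nu(\mathcal E_S)>2^{-kWn}$ and $|S_1|\ge n/(LkW)$. We show that some $t\in S_1$, with selected weight $w_t$, satisfies
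\begin{equation}\label{eq:step}
\nu(\mathcal E_{S\cup\{t\}})\le2^{1-kw_t}\nu(\mathcal E_S).
\end{equation}

Draw $(\bp,\bl)$ uniformly from $\mathcal E_S$, and put
\[
\Xi=\bigl(\bp_S,\ \bl_S,\ f_{F^\pt(S)}(\bp),\ g_{F^\li(S)}(\bl)\bigr).
\]
Given $\Xi$, each selected equation of a position in $S$ constrains only one of $\bp,\bl$. So the conditional law is uniform on the intersection of $\Gamma^n$ with a product set. Obedience and Lemma \ref{lem:K} give $H(\Xi)\le3|S|\log q+2\kappa n\log q+2$. For large $q$ it follows that
\[
H(\bp,\bl|\Xi)\ge3(n-|S|)\log q-3\kappa n\log q .
\]
Consequently $H(\bp|\bl,\Xi)$ and $H(\bl|\bp,\Xi)$ are at least $(n-|S|)\log q-3\kappa n\log q$.

For $t\notin S$, let $\Xi_t=(\Xi,\bp_{<t},\bl_{>t})$ and
\[
d(t)=2\log q-H(p_t|\ell_t,\Xi_t)-H(\ell_t|p_t,\Xi_t)\ge0 .
\]
The chain rule gives $\sum_{t\notin S}d(t)\le6\kappa n\log q$. Some $t\in S_1$ therefore has $d(t)\le6\kappa LkW\log q$.

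Given $\Xi_t$, the only remaining constraint that links $\bp$ with $\bl$ is $(p_t,\ell_t)\in\Gamma$. So $(p_t,\ell_t)$ has a law of the form in Step 1. Moreover, $\bp$ and $\bl$ can be generated as functions of $p_t$ and of $\ell_t$, respectively, using randomness independent of $(p_t,\ell_t)$. Fix this randomness, apply \eqref{eq:one}, and average. The selected equations of $t$ hold with probability at most
\[
2^{-kw_t}+q^{-0.2}+60\kappa LkW+10/\log q\le2^{1-kw_t}
\]
for large $q$. This is \eqref{eq:step}.

\emph{Step 3: iteration.}
Start from $S=\emptyset$. If $\nu(\mathcal E_S)\le2^{-kWn}$ at any stage, we are done, since $v\le Wn$. If $|S_1|<n/(LkW)$, add all of $S_1$; over all levels, this forfeits weight at most $n/k$. Otherwise add one position using \eqref{eq:step}. In the end $\nu(\mathcal E_{[n]})\le2^n2^{-k(v-n/k)}$.
\end{proof}

\subsection{Choosing the levels}

Fix a pointer map $\pi$. Given $\tau$, call a slot $i$ of tile $t$ \emph{early} if $\pi(i)=t$, or if $\pi(i)\in[n]$ and $\tau(\pi(i))<\tau(t)$. Let $E_t^\pt$ consist of the cells each of whose slots is early or points to $\pt$. Let $E_t^\li$ consist of the other cells each of whose slots is early or points to $\li$. Call this the plan \emph{induced} by $\pi$ and $\tau$. If $\pi$ is as in Lemma \ref{lem:rigid}, then $\bp$ and $\bl$ obey every induced plan.

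\begin{lemma}\label{lem:order}
From the test and $\epsilon$ one can compute $L$ and a rational $c_2>0$ with the following property. If the machine does not halt, then for all $n$, all tiles and every pointer map, some induced plan with $L$ levels has value at least $\sum_tb(\theta_t)+c_2n$.
\end{lemma}

\begin{proof}
\emph{Step 1: random levels.}
Put $d=r+W$. A position is \emph{heavy} if more than $d$ slots point to it, and \emph{light} otherwise. A slot is \emph{irregular} if it points to $\pt$, to $\li$, to its own position, or to a heavy position. A cell is \emph{regular} if its position $t$ is light and none of its slots is irregular. The \emph{image} of such a cell consists of $t$ and the positions to which its slots point.

Let $n_1$ count the heavy positions, $n_2$ the irregular slots at light positions, and $n_3$ the regular triples whose images have only two elements. Counting the slots that point to heavy positions gives $n_2\ge(d-r)n_1=Wn_1$.

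Join two light positions if they lie in a common image. The degrees are at most $(d+1)r$. Put $L=((d+1)r+1)^3+1$, and color the light positions with $L-1$ colors so that distinct positions within distance three have different colors. Assign the levels $2,\dots,L$ to the colors by a uniform random bijection, and put the heavy positions at level $1$.

Let $v(\tau)$ be the total weight of two kinds of cells: pairs at light positions whose slot is irregular, and regular cells whose own position has the highest level in the image. All of these are selected.

A regular cell counts with probability one over the size of its image. An irregular slot gains half the weight of its pair over the share counted in $b$, and it spoils triples of total weight at most $W_3$. Its net gain is at least $2$. Hence
\[
Ev(\tau)\ge\sum_tb(\theta_t)-Wn_1+2n_2+\frac{n_3}6\ge\sum_tb(\theta_t)+n_2+\frac{n_3}6 .
\]

\emph{Step 2: local improvement.}
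For a set $\mathcal K$ of light positions and $t\in\mathcal K$, let $w(\mathcal K,t)$ be the total weight of the regular cells of $t$ with image $\mathcal K$. Call $\mathcal K$ \emph{unbalanced} if this weight is not the same for all $t\in\mathcal K$. An unbalanced set is a clique. Choose a maximal family of inclusion-minimal unbalanced sets at pairwise distance at least two, and let $n_4$ be its size. Every position in an unbalanced set is within distance three of all elements of some member of the family. So there are at most $Ln_4$ such positions.

In each member $\mathcal K$, choose $t,u$ with $w(\mathcal K,t)>w(\mathcal K,u)$. The positions $t,u$ and their neighbors have distinct colors. With probability at least $1/L!$, the lowest of their levels are taken by $\mathcal K\setminus\{t,u\}$, then $t$, then $u$, in that order. In this event, exchange the levels of $t$ and $u$.

The highest position changes only in images that lie in $\mathcal K$ and contain both $t$ and $u$. Proper subsets of $\mathcal K$ are balanced, so $v$ increases by $w(\mathcal K,t)-w(\mathcal K,u)\ge1$. Exchanges in different members do not interact, because the members are nonadjacent. Some $\tau$ therefore has
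\[
v(\tau)\ge\sum_tb(\theta_t)+n_2+\frac{n_3}6+\frac{n_4}{L!}.
\]

Call a position \emph{bad} if it is heavy, has an irregular slot, has a triple counted in $n_3$, or lies in an unbalanced set. Call it \emph{good} otherwise. The number $n_0$ of bad positions is at most $2n_2+n_3+Ln_4$, so
\begin{equation}\label{eq:bad}
v(\tau)\ge\sum_tb(\theta_t)+\frac{n_0}{L\cdot L!}.
\end{equation}

\emph{Step 3: constructing an action.}
Call $t$ \emph{sound} if it is good and all its slots point to good positions. At most $(d+1)n_0$ positions are not sound. The weights are distinct powers of two, so balance has the following consequence: if a good position has a cell $e$ with image $\mathcal K$, then every position of $\mathcal K$ has the cell $e$ with image $\mathcal K$.

Let $t$ be sound, with root $\beta$ and a triple $\{\beta,\beta',\beta''\}$. Put $u=\pi(t,\beta')$ and $u'=\pi(t,\beta'')$. The positions $t,u,u'$ are distinct. Since $u$ has the cell $\{\beta,\beta'\}$ with image $\{t,u\}$, its root is $\beta$ or $\beta'$.

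Suppose its root were $\beta$. Then its slot $\beta'$ would point to $t$, and the triple would force its slot $\beta''$ to point to $u'$. As $u$ is good, the cell $\{\beta,\beta''\}$ of $u'$ would have image $\{u,u'\}$. But that cell has image $\{t,u'\}$, a contradiction. So $u$ has root $\beta'$, and $\pi(u,\beta)=t$ and $\pi(u,\beta'')=u'$.

Extend $\pi$ by letting each root point to its own position. Every slot lies in a triple. We have thus shown that, whenever $\{\beta,\beta',\beta''\}$ is a cell of the sound position $t$ or equals $\{\beta\}$, the position $\pi(t,\beta')$ has root $\beta'$ and
\begin{equation}\label{eq:comp}
\pi(\pi(t,\beta'),\beta'')=\pi(t,\beta'').
\end{equation}

For a good position $u$ with root $\beta_u$ and $\sigma\in\Sigma\cup\Sigma^{-1}$, define $u*\sigma=\pi(u,\beta_u^\sigma)$. Let $t$ be sound and $\omega,\omega\sigma\in\Omega$. By (T2) and \eqref{eq:comp}, the pattern $\beta^{\omega\sigma}$ occurs in the tile at $\pi(t,\beta^\omega)$, and it has the name $\beta^\omega(\sigma)$. By (T1) it is the pattern that this tile assigns to $\sigma$. Hence
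\begin{equation}\label{eq:walk}
\pi(t,\beta^\omega)*\sigma=\pi(t,\beta^{\omega\sigma}).
\end{equation}

For $\sigma\in\Sigma$, the pairs $(u,u')$ of good positions with $u*\sigma=u'$ and $u'*\sigma^{-1}=u$ form a partial bijection. Extend it to a permutation of $[n]$. This defines an action of the free group. Apply \eqref{eq:walk} in both directions along a reduced word. We get $t\cdot\omega=\pi(t,\beta^\omega)$ for every sound $t$ and $\omega\in\Omega$. No slot of $t$ points to $t$, so $t\cdot\omega=t$ if and only if $\beta(\omega)=\beta(1)$. Since $\beta$ is a pattern, $t$ passes the test.

Theorem \ref{th:bclv} now gives $(d+1)n_0\ge\epsilon n$. By \eqref{eq:bad} the lemma holds with $c_2=\epsilon/((d+1)L\cdot L!)$.
\end{proof}

\subsection{Completion of the proof}

Take $L$ and $c_2$ from Lemma \ref{lem:order}, and choose $k$ with
\[
kc_2\ge\log(L3^{r^2})+G+9 .
\]
Put $c_1=kW+G+7$, take $\kappa$ from Lemma \ref{lem:cost}, and choose $q\ge2^{3kW}$ large enough for Lemmas \ref{lem:hash}, \ref{lem:rigid} and \ref{lem:cost}. Each choice is computable.

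Suppose that the machine does not halt. By Lemmas \ref{lem:rigid} and \ref{lem:order}, every pair of $\mathcal H$ outside a set of measure $2^{-c_1n}$ obeys some plan of value at least $\sum_tb(\theta_t)+c_2n$. Lemma \ref{lem:cost} and a union bound over plans give
\[
\nu(\mathcal H)\le2^{-c_1n}+(L3^{r^2})^n\,2^{-k\sum_tb(\theta_t)-kc_2n+2n}\le2^{-k\sum_tb(\theta_t)-(G+6)n}.
\]

Finally, consider guessing functions $\psi,\psi'$. There are $2^{k\sum_tw(\theta_t)}$ possible lists of hash values. For each list, $\psi$ and $\psi'$ define maps $f$ and $g$. Both guesses are right, with that list, exactly when the root flags lie in the corresponding $\mathcal H$ and the slot flags equal $(f(\bp),g(\bl))$. This has probability $q^{-3|I|}\nu(\mathcal H)$. Summing over the lists, and using $|I|=\sum_tr(\theta_t)$, proves Lemma \ref{lem:guess}. \qed

\end{document}
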